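# Bit-wise MAP Detection Is a Correlation Test: Uniform Decoupling and Sharp Limits for Greedy Support Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Greedy support recovery by *bit-wise maximum a posteriori* (B-MAP) detection requires marginals of a high-dimensional posterior. Chae and Hong replaced them by a correlation proxy and argued that it is accurate enough to select the best index. We determine these marginals. Consider any independent prior with bounded amplitudes, any sparsity $K\ge N^{\Omega(1)}$, and any centered sub-Gaussian i.i.d. matrix. For all signal-to-noise ratios (SNRs) outside a vanishing set, the posterior of every bounded set of coordinates is a product of scalar Gaussian-channel posteriors, each driven by one vector correlation. The error is multiplicative and polynomially small, and the statement holds for all such sets at once. This is a strong form of the decoupling principle of Guo and Verdú. For binary signals with $K=N^\theta$, the plain correlation with the observation gives the true log-odds below $M^\star=2K\ln(N/K)/\ln(1+\mathsf{SNR})$ measurements, and ceases to do so above $M^\star$. We deduce the sharp threshold for finding a single support index and the optimal limit law for the number of correct greedy iterations. Below $M^\star$, the algorithm of Chae and Hong attains both, so no procedure of any complexity improves on it.

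## I. Introduction

We consider the recovery of a sparse vector $\mathbf x\in\mathbb R^N$ from $M$ measurements
$$\mathbf y=\mathbf A\mathbf x+\mathbf z. \tag{1}$$
Greedy algorithms avoid a search over all supports by adding one index at a time. Orthogonal matching pursuit [2], for example, adds the column most correlated with the residual.

When a probabilistic model is available, the selection rule can use it [3], [4]. Chae and Hong [1] identified the ideal rule, B-MAP detection: select the index most likely to be in the support, given that the earlier selections are correct. This probability is a sum over exponentially many supports. They therefore maximize a Jensen lower bound, which needs only vector correlations. Their analysis leaves open whether the bound and the true probability select the same index.

The replica method predicts that each coordinate behaves as if observed through a scalar Gaussian channel [5], [6]. For $K$, $M$ and $N$ proportional, the resulting formulas for mutual information and mean-square error were proved in [7], [8]. In that regime, the marginals were approximated on average over coordinates in [9], and limits of finite-dimensional marginals were studied in [10]. An averaged result for sparse measurement graphs is in [11]. For $K=N^\theta$ and Gaussian matrices, an all-or-nothing transition of the mean-square error was proved in [12] for $\theta<1/2$ and large SNR, and in [13] for $\theta>8/9$. Correlation rules themselves were analyzed in [14], [15].

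These results do not describe B-MAP detection. That rule selects the most extreme of $N$ coordinates, and it compares error probabilities that can be polynomially small. One needs a *relative* error bound that holds for *every* coordinate.

In this paper we prove such a bound and derive its consequences.

- Theorem 1 expresses all posterior marginals through vector correlations, with relative error $N^{-c}$. It allows unequal prior probabilities, random amplitudes, non-Gaussian matrices, and linear or sublinear sparsity.
- Theorem 2 treats binary signals. Below $M^\star$, the true log-odds of every index $j$ are
$$\ln\frac{p_j}{1-p_j}+\frac{\mathbf a_j^{\mathsf T}\mathbf y-M/2}{K+\sigma^2}+O(N^{-c}). \tag{2}$$
 Above $M^\star$, they are the log-odds that would result if all other coordinates were revealed.
- Theorems 3 and 4 show that greedy B-MAP detection is asymptotically optimal for every number of selections, compute its performance, and compare the algorithm of [1] with it.

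The proof uses the cavity method with high moments, which Talagrand developed for spin glasses at high temperature [16]. Here the high-temperature condition is replaced by a bound on overlaps that comes from concentration of the free energy. That idea appears in averaged form in [8], [17]. The transition is located by an area argument, as in [7].

Section II gives the model. Section III proves the decoupling theorem. Section IV analyzes binary signals, and Section V treats the greedy iterations. Section VI concludes.

## II. Preliminaries

### A. Notations

The columns of $\mathbf A$ are $\mathbf a_j$, and $\mathbf a_{\mathcal I}=\sum_{i\in\mathcal I}\mathbf a_i$. For $J\subset[N]$, the subscripts $J$ and $-J$ on $\mathbf A$ or $\mathbf x$ keep and delete the indices in $J$. The support of $\mathbf x$ is $\mathcal S$. We write $\Pi=\mathbb P(\cdot\mid\mathbf y,\mathbf A)$ and $\hat{\mathbf x}=\mathbb E[\mathbf x\mid\mathbf y,\mathbf A]$. The Euclidean norm is $\|\cdot\|$, the $L^q$ norm of a random variable is $\|\cdot\|_{L^q}$, and $Q$ is the standard Gaussian tail.

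A quantity is *negligible* if it is $O(N^{-D})$ for every $D$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. All estimates are uniform in the indices involved, so polynomially many such events may be intersected. The constants $c>0$ and $C$ may change from line to line.

### B. Problem Formulation

Fix $\theta_0\in(0,1)$ and $C_0>1$. In (1), the variables $\mathbf x$, $\mathbf A$, $\mathbf z$ are independent and satisfy the following.

1. The coordinates $x_j$ are independent, with arbitrary laws $P_j$ on $[-1,1]$. With $p_j=\mathbb P(x_j\ne0)$, the mean sparsity is $K=\sum_jp_j\ge N^{\theta_0}$.
2. The entries of $\mathbf A$ are i.i.d. from a fixed sub-Gaussian law with mean $0$ and variance $1$. Also $K/C_0\le M\le C_0K\ln N$.
3. $\mathbf z\sim\mathcal N(0,\sigma^2\mathbf I)$, where $\sigma^2=K/s$ and $s\in[1/C_0,C_0]$.

For binary signals, $s$ is the SNR of [1]. That paper uses a product prior and also restricts it to $|\mathcal S|=K$. We do not impose that restriction. Put $\tau^2=\sigma^2+\mathbb E\|\mathbf x\|^2$, and note that $M/\sigma^2=O(\ln N)$.

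### C. The Greedy Framework

A *procedure* lists distinct indices using $(\mathbf y,\mathbf A)$ and independent randomness, with no limit on computation. Its first $k$ selections form $\hat{\mathcal I}^{(k)}$. Ties are broken by the smallest index.

At iteration $k$, let $\mathcal I=\hat{\mathcal I}^{(k-1)}$. *Exact B-MAP* selects the $j\notin\mathcal I$ that maximizes $\Pi(\mathcal I\cup\{j\}\subset\mathcal S)$. For binary signals, the *proxy algorithm* [1, Algorithm 1] instead maximizes
$$(1-\lambda_k)\ln\frac{p_j}{1-p_j}+\frac{\mathbf a_j^{\mathsf T}\mathbf q}{\sigma^2}-\frac{(1-3\lambda_k+2\lambda_k\lambda_{k+1})\|\mathbf a_j\|^2}{2\sigma^2}, \tag{3}$$
where $\lambda_k=(K-k)/(N-k)$ and
$$\mathbf q=(1-\lambda_k)(\mathbf y-\mathbf a_{\mathcal I})-\lambda_k(1-\lambda_{k+1})(\mathbf A\mathbf 1-\mathbf a_{\mathcal I}).$$

### D. Tools

Besides Bernstein's inequality and standard sub-Gaussian bounds [18], we use five facts.

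**(F1)** *Replicas* are conditionally independent samples from the posterior. Given $(\mathbf y,\mathbf A)$, the true signal is itself a replica.

**(F2)** Suppose $\mathbb E\xi^2\le N^C$ and $|\xi|\le b$ w.o.p., where $b\ge N^{-C}$. Then any conditional expectation of $\xi$ is at most $2b$ in absolute value w.o.p. Indeed, $\mathbb E|\xi|1_{\{|\xi|>b\}}$ is negligible by Cauchy–Schwarz, and Markov's inequality applies.

**(F3)** [19] Let $I(s)=I(\mathbf x;\mathbf y\mid\mathbf A)$ and $m(s)=\mathbb E\|\mathbf A(\mathbf x-\hat{\mathbf x})\|^2$. Then $m$ is nonincreasing, $0\le m\le MK$, and $I'(s)=m(s)/(2K)$.

**(F4)** [20, Theorem 2] Let $F$ be a function of independent inputs, and let $F^{(i)}$ result from resampling input $i$. For $q\ge2$,
$$\|F-\mathbb EF\|_{L^q}\le C_q\Big\|\Big(\sum_i(F-F^{(i)})^2\Big)^{1/2}\Big\|_{L^q}.$$

**(F5)** [21] A sum of independent centered variables $\xi_i$ can be coupled with a centered Gaussian $G$ of equal variance so that $\mathbb E|\sum_i\xi_i-G|^q\le C_q\sum_i\mathbb E|\xi_i|^q$, for $q\ge2$. The quantile coupling minimizes the left side, so it works for all $q$ at once.

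## III. The Exact B-MAP Proxy

We exclude only those SNRs at which the error curve $m$ drops abruptly.

**Definition 1.** Fix $0<\gamma\le\theta_0/10$ and put $\delta=N^{-\gamma}$. An SNR $s$ is *$\gamma$-regular* if
$$m((1-3\delta^2)s)-m((1+3\delta^2)s)\le\delta MK .$$

The integral of the left side against $ds/s$ over $(0,\infty)$ is at most $MK\ln\frac{1+3\delta^2}{1-3\delta^2}$. Hence, for large $N$, the irregular SNRs have $ds/s$-measure at most $7N^{-\gamma}$, whatever the prior.

Define
$$\mu^2=\frac{\mathbb E\|\mathbf y-\mathbf A\hat{\mathbf x}\|^2}{\sigma^4}=\frac M{\sigma^2}-\frac{m(s)}{\sigma^4},\qquad h_j=\frac{\mathbf a_j^{\mathsf T}(\mathbf y-\mathbf A\hat{\mathbf x})}{\sigma^2}+\mu^2\hat x_j. \tag{4}$$
Since $\mathbb E\,\mathbf y^{\mathsf T}(\mathbf y-\mathbf A\hat{\mathbf x})=M\sigma^2$, Cauchy–Schwarz gives $M/\tau^2\le\mu^2\le M/\sigma^2$. Let
$$P_j^h(d\beta)\propto e^{\beta h-\beta^2\mu^2/2}P_j(d\beta).$$
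This is the posterior of $x_j$ in the scalar channel $u=\mu x_j+g$, $g\sim\mathcal N(0,1)$, when $\mu u=h$. Let $\mathrm{mmse}_j(\mu)$ be the minimum mean-square error of that channel.

**Theorem 1.** Let $s$ be $\gamma$-regular, and fix an integer $d$.

(a) W.o.p., for all $J\subset[N]$ with $|J|\le d$ and all Borel sets $B$,
$$\Pi(\mathbf x_J\in B)=(1+O(N^{-c}))\Big(\bigotimes_{j\in J}P_j^{h_j}\Big)(B).$$

(b) For each such $J$ there are random variables $u_j$, $j\in J$, with $h_j=\mu u_j+O(N^{-c})$ w.o.p. and the following property. Uniformly in $B$, up to a negligible additive term,
$$\mathbb P\big((\mathbf x_J,\mathbf u_J)\in B\big)=(1+O(N^{-c}))\,\mathbb P\big((\mathbf x_J,\mu\mathbf x_J+\mathbf g)\in B\big),$$
where $\mathbf g$ is an independent standard Gaussian vector.

(c) The error $\mathcal E=\mathbb E\|\mathbf x-\hat{\mathbf x}\|^2$ satisfies
$$\mu^2=\frac{M}{\sigma^2+\mathcal E}+O(N^{-c}),\qquad \mathcal E=\sum_j\mathrm{mmse}_j(\mu)+O(KN^{-c}).$$

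*Proof:* See Section III-A. ∎

In particular, suppose $0<p_j<1$, and let $f_j$ be the law of $x_j$ given $x_j\ne0$. Then
$$\ln\frac{\Pi(j\in\mathcal S)}{\Pi(j\notin\mathcal S)}=\ln\frac{p_j}{1-p_j}+\ln\int e^{\beta h_j-\beta^2\mu^2/2}f_j(d\beta)+O(N^{-c}). \tag{5}$$
The statistic $h_j$ involves $\hat{\mathbf x}$, so in general (5) is an implicit description. It becomes explicit at the two ends of the range of $\mu^2$.

**Corollary 1.** If $s$ is $\gamma$-regular, then w.o.p., for all $j$,
$$\Big|h_j-\frac{\mathbf a_j^{\mathsf T}\mathbf y}{\tau^2}\Big|\le\Big(\mu^2-\frac M{\tau^2}\Big)^{1/2}\ln N+N^{-c},$$
$$\Big|h_j-\frac{\mathbf a_j^{\mathsf T}(\mathbf y-\sum_{i\ne j}x_i\mathbf a_i)}{\sigma^2}\Big|\le\Big(\frac M{\sigma^2}-\mu^2\Big)^{1/2}\ln N+N^{-c}.$$

*Proof:* See Section III-B. ∎

### A. Proof of Theorem 1

Fix $J$ with $|J|\le d$. Let $\mathbb P_\beta$ be the model in which $\mathbf x_J$ is set to $\beta\in[-1,1]^J$. The true model is a mixture of these. Under $\mathbb P_0$, the matrix $\mathbf A_J$ is independent of all other variables.

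Write $\langle\cdot\rangle$ for the posterior average under $\mathbb P_0$. For its replicas $\mathbf x^1,\mathbf x^2,\dots$, put
$$\mathbf w^l=(\mathbf y-\mathbf A\mathbf x^l)/\sigma^2,\qquad\bar{\mathbf w}=\langle\mathbf w\rangle,\qquad\mathbf v^l=\mathbf w^l-\bar{\mathbf w}.$$
By (F1), each $\sigma\mathbf w^l$ is a standard Gaussian vector under $\mathbb P_0$. Put $\eta=\delta\ln N$ and $\kappa=M/\sigma^2-\mu^2\ge0$.

**Lemma 1.** An event determined by $(\mathbf A,\mathbf y,\mathbf x_{-J})$ and independent randomness that is negligible under $\mathbb P_0$ is negligible under $\mathbb P_\beta$, uniformly in $\beta$. Regularity is not needed.

*Proof:* The density of $\mathbb P_\beta$ with respect to $\mathbb P_0$ is
$$\exp\Big(\frac{(\mathbf A_J\beta)^{\mathsf T}(\mathbf y-\mathbf A_{-J}\mathbf x_{-J})}{\sigma^2}-\frac{\|\mathbf A_J\beta\|^2}{2\sigma^2}\Big). \tag{6}$$
Its second moment is $\mathbb E\exp(\|\mathbf A_J\beta\|^2/\sigma^2)\le(1+C/\sigma^2)^M\le N^C$. Apply Cauchy–Schwarz. ∎

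*1) Overlap part.* Work under $\mathbb P_0$, and let $P$ be its prior. Write $\mathbf z=\sigma\mathbf g$, keep $\mathbf g$ fixed as $s$ varies, and define
$$F(s)=\ln\int\exp\Big(-\tfrac12\|\mathbf g+\mathbf A(\mathbf x-\mathbf x')/\sigma\|^2\Big)P(d\mathbf x').$$

**Lemma 2.** For each $s$ in a fixed compact subset of $(0,\infty)$, w.o.p. under $\mathbb P_0$,
$$F(s)=-I(s)-M/2+O(K^{2/3}).$$

*Proof:* We have $-\mathbb EF-M/2=I(\mathbf x_{-J};\mathbf y\mid\mathbf A,\mathbf x_J)$. This differs from $I(s)$ by
$$I(\mathbf x_J;\mathbf y\mid\mathbf A)\le I(\mathbf x_J;\mathbf y\mid\mathbf A,\mathbf x_{-J})\le\frac{dM}{2\sigma^2}=O(\ln N).$$
For concentration, apply (F4) with the rows of $(\mathbf A,\mathbf g)$ and the coordinates of $\mathbf x$ as inputs.

Let $F_{-i}$ and $\langle\cdot\rangle_{-i}$ be defined with row $i$ deleted. By Jensen's inequality,
$$0\le F_{-i}-F\le\tfrac12\big\langle(g_i+(\mathbf A(\mathbf x-\mathbf x'))_i/\sigma)^2\big\rangle_{-i}.$$
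Here row $i$ is independent of $(\mathbf x,\mathbf x')$. Both vectors have law $P$, so their squared norms are $O(K)$ in every $L^q$. Resampling one row therefore changes $F$ by $O(1)$ in every $L^q$.

Resampling $x_j$ adds $t\mathbf a_j$ to $\mathbf y$, where $|t|\le2$. Jensen's inequality gives
$$F^{(j)}-F\ge-|t|\,|\mathbf a_j^{\mathsf T}\bar{\mathbf w}|-\frac{t^2\|\mathbf a_j\|^2}{2\sigma^2},$$
and the same bound holds with the two samples exchanged. The variable $\mathbf a_j^{\mathsf T}\bar{\mathbf w}$ is a conditional expectation of $\mathbf a_j^{\mathsf T}\mathbf z/\sigma^2$. Hence $\|F^{(j)}-F\|_{L^q}=O(\ln N)$ for every $q$, and the maximum over $j$ is $N^{o(1)}$ in every $L^q$. The number of $j$ with $t\neq0$ is $O(K)$ in every $L^q$.

Thus $\|F-\mathbb EF\|_{L^q}\le N^{o(1)}\sqrt K$ for every $q$. Markov's inequality completes the proof. ∎

**Lemma 3.** W.o.p. under $\mathbb P_0$,
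$$\|\bar{\mathbf w}\|^2=\mu^2+O(\eta),\qquad\|\mathbf v^1\|^2=\kappa+O(\eta),\qquad(\mathbf v^1)^{\mathsf T}\mathbf v^2=O(\eta),$$
and all entries of $\bar{\mathbf w}$ and $\mathbf v^1$ are at most $3\ln N/\sigma$ in absolute value.

*Proof:* Put $\epsilon=\delta^2$ and $s_\pm=s(1\pm\epsilon)^2$. Let
$$\mathbf e=\mathbf A(\mathbf x-\mathbf x^1)/\sigma,\qquad D=\|\mathbf e\|^2,\qquad\xi=\|\mathbf g+\mathbf e\|^2-\|\mathbf g\|^2 .$$
Both $\mathbf g$ and $\mathbf g+\mathbf e=\sigma\mathbf w^1$ are standard Gaussian, so $|\xi|\le K^{2/3}$ w.o.p. Expanding the square in $F$ gives
$$\Big\langle\exp\Big(\mp\frac\epsilon2\xi\mp\frac{\epsilon(1\pm\epsilon)}2D\Big)\Big\rangle=e^{F(s_\pm)-F(s)}.$$
By Markov's inequality under the posterior, the exponent on the left is w.o.p. at most $F(s_\pm)-F(s)+\ln^2N$. Lemma 2 and (F3) now yield, w.o.p.,
$$\frac{\epsilon(1+\epsilon)}2D\ge I(s_+)-I(s)-O(K^{2/3})\ge\frac{\epsilon(2+\epsilon)\,m(s_+)}{2\sigma^2}-O(K^{2/3}),$$
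$$\frac{\epsilon(1-\epsilon)}2D\le I(s)-I(s_-)+O(K^{2/3})\le\frac{\epsilon(2-\epsilon)\,m(s_-)}{2\sigma^2}+O(K^{2/3}).$$
Regularity gives $|m(s_\pm)-m(s)|\le\delta MK$. Also $K^{2/3}/\epsilon\le\delta K$, because $\gamma\le\theta_0/10$. Therefore $D=2m(s)/\sigma^2+O(\delta M)$.

By (F1), $\|\mathbf w^1-\mathbf w^2\|^2$ has the law of $D/\sigma^2$. Gaussian concentration gives $\|\mathbf w^l\|^2=M/\sigma^2+O(\eta)$ and $\|\mathbf w^l\|_\infty\le\ln N/\sigma$ w.o.p. By (4), it follows that $(\mathbf w^1)^{\mathsf T}\mathbf w^2=\mu^2+O(\eta)$ w.o.p. By (F2), the same estimate holds for $(\mathbf w^1)^{\mathsf T}\bar{\mathbf w}$ and $\|\bar{\mathbf w}\|^2$, and $\|\bar{\mathbf w}\|_\infty\le2\ln N/\sigma$. Substituting $\mathbf v^l=\mathbf w^l-\bar{\mathbf w}$ proves the lemma. ∎

*2) Likelihood part.* Put $h_j^0=\mathbf a_j^{\mathsf T}\bar{\mathbf w}$ for $j\in J$. By (6), the likelihood ratio of $(\mathbf A,\mathbf y)$ between $\mathbb P_\beta$ and $\mathbb P_0$ is
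$$X(\beta)=\exp\Big(\beta^{\mathsf T}\mathbf h^0-\frac{\|\mathbf A_J\beta\|^2}{2\sigma^2}\Big)Y(\beta),\qquad Y(\beta)=\big\langle e^{(\mathbf A_J\beta)^{\mathsf T}\mathbf v}\big\rangle. \tag{7}$$

**Lemma 4.** W.o.p. under $\mathbb P_0$, for all $\beta\in[-1,1]^J$,
$$\ln X(\beta)=\beta^{\mathsf T}\mathbf h^0-\frac{\mu^2\|\beta\|^2}2+O(N^{-c}),\qquad\nabla\ln X(\beta)=\mathbf h^0-\mu^2\beta+O(N^{-c}).$$

*Proof:* First fix $\beta\in[-3,3]^J$. Let $\psi(t)=\ln\mathbb Ee^{tA_{11}}$. This function is smooth, satisfies $0\le\psi(t)\le Ct^2$, and equals $t^2/2+O(|t|^3)$ near $0$. Put
$$\Psi(\mathbf v)=\sum_{j\in J}\sum_{i=1}^M\psi(\beta_jv_i),\qquad\tilde Y=\big\langle e^{(\mathbf A_J\beta)^{\mathsf T}\mathbf v-\Psi(\mathbf v)}\big\rangle.$$
For an even integer $q$, integration over $\mathbf A_J$ gives
$$\mathbb E(\tilde Y-1)^q=\mathbb E\sum_{U\subset[q]}(-1)^{q-|U|}\exp\Big(\Psi\Big(\sum_{l\in U}\mathbf v^l\Big)-\sum_{l\in U}\Psi(\mathbf v^l)\Big). \tag{8}$$
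For every fixed $b>0$, Cauchy–Schwarz and Jensen's inequality give
$$\mathbb Ee^{b\|\mathbf v\|^2}\le\mathbb Ee^{4b\|\mathbf w\|^2}=(1-8b/\sigma^2)^{-M/2}\le N^C. \tag{9}$$
So replicas that violate the estimates of Lemma 3 contribute negligibly to (8).

For the remaining replicas, consider the mixed differences
$$\phi_T=\sum_{U\subset T}(-1)^{|T|-|U|}\Psi\Big(\sum_{l\in U}\mathbf v^l\Big),\qquad T\subset[q].$$
Since $\ln N/\sigma\le\eta^2$, for each fixed $n\ge3$ we have
$$M(\ln N/\sigma)^n\le C\eta^{2(n-2)}\ln^3N\le\eta^{n/2}.$$
An $n$-fold mixed difference of $\psi$ near $0$ is at most a constant times the absolute product of its increments. Hence $\phi_T=O(\eta^{|T|/2})$ when $|T|\ge3$. The same bound holds for $T=\{l,l'\}$, because then $\phi_T=\|\beta\|^2(\mathbf v^l)^{\mathsf T}\mathbf v^{l'}+O(\eta^{3/2})$.

By Möbius inversion, the exponential in (8) equals
$$\prod_{T\subset U,\ |T|\ge2}\big(1+(e^{\phi_T}-1)\big).$$
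Expand this product. The alternating sum over $U$ cancels every family of sets $T$ that fails to cover $[q]$. Each remaining family contributes $O(\eta^{q/2})$. Thus $\mathbb E(\tilde Y-1)^q=O(\eta^{q/2})$ for every even $q$, and $|\tilde Y-1|\le\eta^{1/4}$ w.o.p.

A replica satisfying Lemma 3 has $\Psi(\mathbf v)=\kappa\|\beta\|^2/2+O(\eta)$. By (9), the other replicas contribute terms of negligible mean to $Y$ and $\tilde Y$. Therefore, w.o.p.,
$$\ln Y(\beta)=\kappa\|\beta\|^2/2+O(\eta^{1/4}). \tag{10}$$

A union bound gives (10) on a grid of mesh $1/N$ in $[-3,3]^J$. Since $\ln Y$ is convex, the upper bound in (10) extends to the whole cube. The lower bound extends to $[-2,2]^J$ through $\ln Y(\beta)\ge2\ln Y(\beta_0)-\ln Y(2\beta_0-\beta)$, where $\beta_0$ is a nearest grid point. Difference quotients with step $\eta^{1/8}$ then give $\nabla\ln Y=\kappa\beta+O(\eta^{1/8}\ln N)$ on $[-1,1]^J$.

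Finally, $\mathbf A_J^{\mathsf T}\mathbf A_J/\sigma^2=(M/\sigma^2)\mathbf I+O(\eta)$ w.o.p. Substitution in (7) proves the lemma. ∎

*3) Completion of the proof.* By Lemma 1, Lemma 4 also holds in the true model. Differentiating (7) shows that
$$\partial_j\ln X(\beta)=\sigma^{-2}\,\mathbf a_j^{\mathsf T}\,\mathbb E[\mathbf y-\mathbf A\mathbf x\mid\mathbf y,\mathbf A,\mathbf x_J=\beta].$$
Averaging over the posterior of $\mathbf x_J$ gives
$$\sigma^{-2}\mathbf a_j^{\mathsf T}(\mathbf y-\mathbf A\hat{\mathbf x})=h_j^0-\mu^2\hat x_j+O(N^{-c}).$$
That is, $h_j=h_j^0+O(N^{-c})$. The posterior of $\mathbf x_J$ is proportional to $X(\beta)\prod_{j\in J}P_j(d\beta_j)$. Lemma 4 and a union bound over $J$ now prove (a).

For (b), condition on $(\mathbf A_{-J},\mathbf y)$ under $\mathbb P_0$. The variables $h_j^0$ are then independent weighted sums with variance $\|\bar{\mathbf w}\|^2$. Let $u_j$ be their randomized Gaussian quantile transforms, which are independent standard Gaussians under $\mathbb P_0$. By (F5), the conditional $L^q$ norm of $h_j^0-\|\bar{\mathbf w}\|u_j$ is $O(M^{1/q}\|\bar{\mathbf w}\|_\infty)$. Lemmas 3 and 4 therefore give, w.o.p.,
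$$h_j^0=\mu u_j+O(N^{-c}),\qquad X(\beta)=(1+O(N^{-c}))\,e^{\mu\beta^{\mathsf T}\mathbf u_J-\mu^2\|\beta\|^2/2}.$$
Both $X(\beta)$ and the last exponential have second moment at most $N^C$, so the exceptional event contributes negligibly to their integrals. Integrating over $\{(\beta,\mathbf u_J)\in B\}$, and then over $\beta$, proves (b).

For (c), note that $\mathbf y-\mathbf A\hat{\mathbf x}=\mathbb E[\mathbf z\mid\mathbf y,\mathbf A]$. Thus
$$\sum_j\mathbb E\,x_j(h_j-\mu^2\hat x_j)=\sigma^{-2}\,\mathbb E(\mathbf y-\mathbf z)^{\mathsf T}(\mathbf y-\mathbf A\hat{\mathbf x})=M-\sigma^2\mu^2. \tag{11}$$
Apply (b) with $J=\{j\}$, truncating at $|u_j|\le\ln N$ and using $\mathbb Eh_j^2\le N^C$. Up to a negligible term, this gives $\mathbb Ex_jh_j=\mu^2\mathbb Ex_j^2+O(p_jN^{-c})$. Since $\mathcal E=\sum_j\mathbb Ex_j(x_j-\hat x_j)$, the left side of (11) is $\mu^2\mathcal E+O(KN^{-c})$. This is the first equation.

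The mean of $P_j^h$ is $1$-Lipschitz in $h$. So (a) and (b) show that $\mathbb Ex_j\hat x_j$ differs from its scalar-channel value by $O(p_jN^{-c})$ and a negligible term. Summing over $j$ gives the second equation. ∎

### B. Proof of Corollary 1

Take $J=\{j\}$ and work under $\mathbb P_0$. By (F1), $\mathbf y^{\mathsf T}\mathbf w^1$ has the law of $\mathbf y^{\mathsf T}\mathbf z/\sigma^2$. Bernstein's inequality and (F2) show that $\mathbf y^{\mathsf T}\bar{\mathbf w}/\tau^2$ and $\|\mathbf y\|^2/\tau^4$ both equal $M/\tau^2+O(\eta)$ w.o.p. With Lemma 3 and (F1), this gives
$$\|\bar{\mathbf w}-\mathbf y/\tau^2\|^2=\mu^2-M/\tau^2+O(\eta),\qquad\Big\|\bar{\mathbf w}-\frac{\mathbf y-\mathbf A_{-J}\mathbf x_{-J}}{\sigma^2}\Big\|^2=\kappa+O(\eta).$$
The column $\mathbf a_j$ is independent of these two vectors. Its inner product with either is therefore w.o.p. at most $\ln N$ times the norm of that vector. Lemma 1 transfers these bounds to the true model, where $h_j=\mathbf a_j^{\mathsf T}\bar{\mathbf w}+O(N^{-c})$. ∎

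## IV. Asymptotic Analysis for Binary Signals

Let $x_j\in\{0,1\}$, with $p_j=N^{\theta-1+o(1)}$ uniformly in $j$, for some $\theta\in(0,1)$. Fix $s>0$ and assume $M/(K\ln N)\to R\in(0,\infty)$. Define
$$R^\star=\frac{2(1-\theta)}{\ln(1+s)}.$$
The following theorem has no exceptional SNRs other than the transition point.

**Theorem 2.** If $R\neq R^\star$, then $s$ is $\gamma$-regular for some fixed $\gamma>0$ and all large $N$. Moreover:

(a) If $R<R^\star$, then $\mathcal E=K(1-O(N^{-c}))$ and $\mu^2=M/\tau^2+O(N^{-c})$. W.o.p., for all $j$,
$$h_j=\mathbf a_j^{\mathsf T}\mathbf y/\tau^2+O(N^{-c}),$$
and the posterior log-odds are given by (2).

(b) If $R>R^\star$, then $\mathcal E=O(KN^{-c})$ and $\mu^2=M/\sigma^2+O(N^{-c})$. W.o.p., for all $j$,
$$h_j=\mathbf a_j^{\mathsf T}\Big(\mathbf y-\sum_{i\ne j}x_i\mathbf a_i\Big)\Big/\sigma^2+O(N^{-c}).$$

*Proof:* Keep $M$ and the prior fixed, and let the SNR $t$ vary. The function $e_N(t)=\mathcal E/K\in[0,1]$ is nonincreasing. Put $\omega=R/(2(1-\theta))$, $\theta_0=\theta/2$ and $\gamma_0=\theta_0/10$.

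In the scalar channel,
$$\mathrm{mmse}_j(\mu)=p_j\,\mathbb E\Big[\Big(1+\frac{p_j}{1-p_j}e^{\mu^2/2+\mu g}\Big)^{-1}\Big].$$
The expectation is $1-O(N^{-c})$ if $\mu^2/(2(1-\theta)\ln N)$ stays below $1$ by a fixed margin. It is $O(N^{-c})$ if this ratio stays above $1$ by a fixed margin.

Consider $\gamma_0$-regular values $t$ in a compact subset of $(0,\infty)$. Theorem 1(c) and (4) give
$$\frac{m(t)}{MK}=\frac{e_N(t)}{1+te_N(t)}+O(N^{-c}). \tag{12}$$
They also give, for each fixed $\zeta>0$,
$$e_N(t)=\begin{cases}1-O(N^{-c})&\text{if }1/t+e_N(t)\ge\omega+\zeta,\\ O(N^{-c})&\text{if }1/t+e_N(t)\le\omega-\zeta.\end{cases} \tag{13}$$

By Helly's theorem, every subsequence has a further subsequence along which $e_N\to e$ pointwise and $\sum N^{-\gamma_0}<\infty$. By Borel–Cantelli, almost every $t$ is then eventually regular. The function $1/t+e(t)$ is strictly decreasing. Hence (13) and monotonicity force $e=1$ on $(0,t_c)$ and $e=0$ on $(t_c,\infty)$, for some $t_c\in(0,\infty]$. By (12), (F3) and dominated convergence,
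$$I(t)/M\to\tfrac12\ln(1+\min\{t,t_c\}).$$

The entropy of $\mathbf x$ is $(1+o(1))M/(2\omega)$ and bounds $I(t)$, so $t_c$ is finite. For $t>t_c$, rounding $\hat{\mathbf x}$ makes $o(K)$ errors on average. Fano's inequality, applied to each coordinate, then gives $H(\mathbf x\mid\mathbf y,\mathbf A)=o(K\ln N)$. Thus $\ln(1+t_c)=1/\omega$. The limit does not depend on the subsequence, and $s<t_c$ if and only if $R<R^\star$.

Since $t_c/(1+t_c)<\ln(1+t_c)<t_c$, we have $1/t_c<\omega<1+1/t_c$. So one case of (13) applies, with a fixed $\zeta$, throughout a neighborhood of $s$. At the regular points of this neighborhood,
$$e_N(t)=e+O(N^{-c}),\qquad\frac{m(t)}{MK}=\frac e{1+te}+O(N^{-c}),$$
where $e=e(s)\in\{0,1\}$. The irregular points have measure $O(N^{-\gamma_0})$, and both functions are monotone. Hence these estimates hold at all points near $s$.

It follows that $s$ is $\gamma$-regular for any $\gamma<\min\{c,\gamma_0\}$. The values of $\mu^2$ follow from (4). The remaining claims follow from Corollary 1 and (5). ∎

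Below $R^\star$, the correct weight of the correlation is $1/(K+\sigma^2)$, whereas (3) uses $1/\sigma^2$. With equal priors, this factor $1+s$ does not affect the selection. With unequal priors, (3) gives the prior too little weight.

## V. Extensions to the Greedy Iterations

Theorem 1 concerns a bounded number of coordinates. We now treat any number of selections.

### A. Global Optimality of B-MAP Detection

Let *ranking* be the procedure that sorts the indices by decreasing $\Pi(j\in\mathcal S)$. The next result holds in the general model of Section II.

**Theorem 3.** Let $s$ be $\gamma$-regular, and fix $\zeta>0$. W.o.p., both exact B-MAP and ranking satisfy, for all $k$,
$$\Pi(\hat{\mathcal I}^{(k)}\subset\mathcal S)\ge\max_{|\mathcal I|=k}\Pi(\mathcal I\subset\mathcal S)-3\zeta .$$

*Proof:* Put $\alpha_j=\Pi(x_j=0)$ and $G(\mathcal I)=\prod_{i\in\mathcal I}(1-\alpha_i)$. We claim that w.o.p., for all $\mathcal I$ and $j\notin\mathcal I$,
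$$|\Pi(\mathcal I\subset\mathcal S)-G(\mathcal I)|\le\zeta,\qquad|\Pi(\mathcal I\subset\mathcal S,\,x_j=0)-\alpha_jG(\mathcal I)|\le\zeta\alpha_j. \tag{14}$$

Suppose first that $\sum_{i\in\mathcal I}\alpha_i\le b$. Expand each term of (14) by inclusion–exclusion over $\mathcal I$, keeping subsets of size less than $d$. By Theorem 1(a) and the Bonferroni inequalities, the first difference is at most $3b^d/d!+O(e^bN^{-c})$. The second is at most $\alpha_j$ times this bound.

If the sum exceeds $b$, pass to a subset whose sum lies in $(b-1,b]$. By monotonicity in $\mathcal I$, the bound grows by at most $e^{1-b}$. Choosing $b$ large, and then $d$ large, proves (14).

Let $\alpha_{(1)}\le\alpha_{(2)}\le\cdots$ and $G_k=\prod_{l\le k}(1-\alpha_{(l)})$. By (14), the maximum in the theorem is at most $G_k+\zeta$, and ranking attains at least $G_k-\zeta$.

Let $V_k$ be the value attained by exact B-MAP. At iteration $k$, some unselected $j$ has $\alpha_j\le\alpha_{(k)}$. Hence (14) gives
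$$V_k\ge V_{k-1}-\alpha_{(k)}(V_{k-1}+2\zeta).$$
Equivalently, $V_k+2\zeta\ge(1-\alpha_{(k)})(V_{k-1}+2\zeta)$. Since $V_0=1$, we obtain $V_k\ge G_k-2\zeta$. ∎

### B. The Number of Correct Iterations

Take the setting of Section IV with $K=\lceil N^\theta\rceil$ and $p_j=K/N$. Put $\rho_j=\mathbf a_j^{\mathsf T}\mathbf y/\tau^2$. We first control the adaptive residual of the proxy algorithm.

**Lemma 5.** Fix $k_1$ and $c_1>0$. W.o.p., the proxy algorithm maximizes $\rho_j$ over the unselected indices, up to $O(N^{-c})$, at every iteration $k$ such that either

- $k\le k_1$, or
- $k\le KN^{-c_1}$ and $\hat{\mathcal I}^{(k-1)}\subset\mathcal S$.

*Proof:* W.o.p., $\|\mathbf a_j\|^2=M+O(\sqrt M\ln N)$ and $\mathbf a_j^{\mathsf T}\mathbf A\mathbf 1=M+O(\sqrt{MN}\ln N)$ for all $j$. Also $\lambda_k=O(K/N)$. After an increasing affine map that does not depend on $j$, (3) therefore becomes
$$\rho_j+O(|\mathbf a_j^{\mathsf T}\mathbf a_{\mathcal I}|/K)+O(N^{-c}).$$
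For $k\le k_1$, it suffices to use $|\mathbf a_j^{\mathsf T}\mathbf a_i|\le\sqrt M\ln N$, which holds w.o.p. for all $i\ne j$.

For the second case, we restrict the algorithm to the support, as in [2]. Fix $j$, and run (3) with candidates limited to $\mathcal S'=\mathcal S\setminus\{j\}$. The actual run agrees with this one as long as its selections lie in $\mathcal S'$.

Work under $\mathbb P_0$ with $J=\{j\}$. Condition on $\mathbf x$, $\mathbf z$, $\mathbf A_{\mathcal S'}$ and $\mathbf b=\sum_{i\notin\mathcal S'}\mathbf a_i$. These determine the restricted run. The entries of $\mathbf a_j$ remain independent, and their mean vector $\bar{\mathbf a}=\mathbf b/(N-|\mathcal S'|)$ has norm at most $1$ w.o.p.

Let $\mathbf e$ be a unit vector determined by the conditioning. Symmetrization and Khintchine's inequality give
$$\mathbb E|(\mathbf a_j-\bar{\mathbf a})^{\mathsf T}\mathbf e|^q\le C_q\,\mathbb E\|\mathbf a_j-\bar{\mathbf a}\|_\infty^q=O((\ln N)^{q/2}).$$
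Hence $|\mathbf a_j^{\mathsf T}\mathbf e|\le N^{c_1/4}$ w.o.p. The operator norm of $\mathbf A_{\mathcal S'}$ is $O(\sqrt M)$ w.o.p., so $\|\mathbf a_{\mathcal I}\|=O(\sqrt{Mk})$. Thus $|\mathbf a_j^{\mathsf T}\mathbf a_{\mathcal I}|/K=O(N^{-c})$ along the restricted run, for all $k\le KN^{-c_1}$.

This event is determined by $(\mathbf A,\mathbf y,\mathbf x_{-J})$. Lemma 1 and a union bound over $j$ finish the proof. ∎

**Definition 2.** The *run length* $L$ of a procedure is its number of selections before the first one outside $\mathcal S$. Put
$$r_0=\frac{Rs}{2(1+s)},\qquad r=\begin{cases}r_0,&R<R^\star,\\ Rs/2,&R>R^\star.\end{cases}$$
Define $b_N$ by $NQ(b_N)=1$, and let $n_N=KQ(b_N-\mu)$.

By Theorem 2, $\mu^2/(2\ln N)\to r$. We have $r<1-\theta$ below $R^\star$ and $r>1-\theta$ above it. If $r<1$, then $n_N=N^{\theta-(1-\sqrt r)^2+o(1)}$.

**Theorem 4.** Let $R\ne R^\star$.

(a) If $r<(1-\sqrt\theta)^2$, every procedure has $\mathbb P(L\ge1)\to0$.

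(b) If $(1-\sqrt\theta)^2<r<1$, exact B-MAP satisfies, for every $t>0$,
$$\mathbb P(L\ge t\,n_N)\to\exp\big(-t^{1/(1-\sqrt r)}\big), \tag{15}$$
and no procedure has a larger limit superior. If $r\ge1$, exact B-MAP has $L\ge K^{1-o(1)}$ with probability tending to one. If $r>1$, it has $L/K\to1$ in probability.

(c) Let $R<R^\star$. For each fixed $k$, the proxy algorithm and exact B-MAP make the same first $k$ selections with probability tending to one. If $r>(1-\sqrt\theta)^2$, the proxy algorithm also attains (15).

(d) Let $R>R^\star$ and $r_0<1$. With probability tending to one, the proxy algorithm has $L\le N^{\theta-(1-\sqrt{r_0})^2+o(1)}$. This is polynomially smaller than the run length of exact B-MAP.

*Proof:* By Theorem 3, it suffices to prove (a) and (b) for ranking. Let $Z_0(v)$ and $Z_1(v)$ count the indices with $h_j>\mu v$ outside and inside $\mathcal S$, respectively.

For $v=O(\sqrt{\ln N})$, a shift of $N^{-c}$ changes $Q(v)$ and $Q(v-\mu)$ by a factor $1+o(1)$. So Theorem 1(b) shows that, up to negligible terms, the $d$th factorial moments of the two counts are
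$$(1+o(1))(NQ(v))^d\quad\text{and}\quad(1+o(1))(KQ(v-\mu))^d.$$
Each count is therefore asymptotically Poisson when its mean converges. When its mean diverges, the ratio of the count to its mean tends to one in probability.

By (5), ranking maximizes $h_j$ up to $O(N^{-c})$ at each step. Hence, w.o.p.,
$$Z_0(v)=0\ \Rightarrow\ L\ge Z_1(v+N^{-c}),\qquad Z_0(v)\ge1\ \Rightarrow\ L\le Z_1(v-N^{-c}). \tag{16}$$

For (a), take $v=b_N-1$. Then $NQ(v)\to\infty$ and $KQ(v-\mu)\to0$.

For (15), take $v=b_N-(\ln w)/b_N$ with $w>0$ fixed. Since $\mu/b_N\to\sqrt r<1$,
$$NQ(v)\to w,\qquad KQ(v-\mu)/n_N\to w^{1-\sqrt r}.$$
Thus $\mathbb P(Z_0(v)=0)\to e^{-w}$, while $Z_1(v\pm N^{-c})/n_N\to w^{1-\sqrt r}$ in probability. Apply (16), and let $w$ approach $t^{1/(1-\sqrt r)}$ from each side. For $r\ge1$, take $v=b_N+1$ in the first implication of (16). This proves (b).

For (c), Theorem 2(a) and Lemma 5 show that the proxy algorithm also maximizes $h_j$ up to $O(N^{-c})$. Choose $c_1<(1-\sqrt r)^2$, so that $n_N=o(KN^{-c_1})$. The proof of (15) then applies to the proxy algorithm.

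During the first $k$ iterations, exact B-MAP also maximizes $h_j$ up to $O(N^{-c})$, by Theorem 1(a). It remains to separate the $k+1$ largest values of $h_j/\mu$. Let $f$ and $\bar F$ be the density and tail of $\mu x_j+g$, and choose $v$ with $N\bar F(v)=\ln N$. By the second moment bound from Theorem 1(b), more than $k$ values exceed $v$ with probability tending to one.

The Gaussian Mills ratio gives $f(u)\le(1+|u|+\mu)\bar F(u)$. So $Nf(u)=O(\ln^2N)$ for $v-N^{-c}\le u\le\ln N$. By Theorem 1(b), the expected number of pairs of values above $v$ that lie within $N^{-c/2}$ of each other is $O(N^{-c/2}\ln^3N)$. This tends to zero, which proves (c).

For (d), put $\mu_0^2=M/\tau^2$. The vector $\mathbf y-x_j\mathbf a_j$ is independent of $\mathbf a_j$. So (F5) gives $\rho_j=\mu_0^2x_j+\mu_0g_j+o(1)$ w.o.p. Given $\mathbf x$, each $g_j$ is standard Gaussian, and those with $j\notin\mathcal S$ are independent.

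With probability tending to one, some $j\notin\mathcal S$ has $\rho_j>\mu_0(b_N-1)$. The expected number of $j\in\mathcal S$ with $\rho_j>\mu_0(b_N-2)$ is $N^{\theta-(1-\sqrt{r_0})^2+o(1)}$. Markov's inequality and Lemma 5, with $c_1<(1-\sqrt{r_0})^2$, give the bound. The comparison follows from (b), since $r=(1+s)r_0>r_0$. ∎

In particular, the sharp threshold for finding *one* support index, with unlimited computation, is
$$M=\min\Big\{2\Big(1+\frac1s\Big)(1-\sqrt\theta)^2,\ \frac{2(1-\theta)}{\ln(1+s)}\Big\}\,K\ln N .$$

**Example 1.** Let $\theta=1/2$ and $s=10$, so that $R^\star\approx0.417$. For $R<0.188$, no procedure finds a support index with nonvanishing probability. At $R=0.40$, the proxy algorithm makes about $N^{0.17}$ correct selections before its first error, and this is optimal. At $R=0.45$, it makes at most about $N^{0.20}$, while exact B-MAP makes $(1-o(1))N^{1/2}$.

## VI. Conclusion

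We showed that the probabilities required by B-MAP detection are, up to a vanishing relative error, functions of one correlation per index. For binary signals below the information-theoretic threshold, this is the plain correlation with the observation. With equal priors, the algorithm of Chae and Hong is then asymptotically optimal in its number of correct iterations. Above the threshold and up to $2(1+1/s)K\ln N$ measurements, it is polynomially worse than exact B-MAP.

Several questions remain. For a general prior, the equations of Theorem 1(c) may have several solutions, and we identified the correct one only in the setting of Section IV. We also did not treat the critical point $R=R^\star$, priors conditioned on the exact support size, or SNRs that grow with $N$.

## References

[1] J. Chae and S.-N. Hong, "Greedy sparse signal recovery algorithm based on bit-wise MAP detection," arXiv:1910.12512, 2019.

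[2] J. A. Tropp and A. C. Gilbert, "Signal recovery from random measurements via orthogonal matching pursuit," *IEEE Trans. Inf. Theory*, 2007.

[3] P. Schniter, L. C. Potter, and J. Ziniel, "Fast Bayesian matching pursuit," *Proc. ITA Workshop*, 2008.

[4] N. Lee, "MAP support detection for greedy sparse signal recovery algorithms in compressive sensing," arXiv:1508.00964, 2015.

[5] D. Guo and S. Verdú, "Randomly spread CDMA: Asymptotics via statistical physics," *IEEE Trans. Inf. Theory*, 2005.

[6] D. Guo, D. Baron, and S. Shamai, "A single-letter characterization of optimal noisy compressed sensing," *Proc. Allerton Conf.*, 2009.

[7] G. Reeves and H. D. Pfister, "The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact," *IEEE Trans. Inf. Theory*, 2019.

[8] J. Barbier, N. Macris, M. Dia, and F. Krzakala, "Mutual information and optimality of approximate message-passing in random linear estimation," *IEEE Trans. Inf. Theory*, 2020.

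[9] M. Celentano, Z. Fan, L. Lin, and S. Mei, "Mean-field variational inference with the TAP free energy: Geometric and statistical properties in linear models," arXiv:2311.08442, 2023.

[10] M. Sáenz and P. Sur, "Characterizing finite-dimensional posterior marginals in high-dimensional GLMs via leave-one-out," preprint.

[11] A. Montanari, "Estimating random variables from random sparse observations," *Eur. Trans. Telecommun.*, 2008.

[12] G. Reeves, J. Xu, and I. Zadik, "The all-or-nothing phenomenon in sparse linear regression," arXiv:1903.05046, 2019.

[13] C. Luneau, J. Barbier, and N. Macris, "Information theoretic limits of learning a sparse rule," *Proc. NeurIPS*, 2020.

[14] A. K. Fletcher, S. Rangan, and V. K. Goyal, "Necessary and sufficient conditions on sparsity pattern recovery," arXiv:0804.1839, 2008.

[15] C. Genovese, J. Jin, and L. Wasserman, "Revisiting marginal regression," arXiv:0911.4080, 2009.

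[16] M. Talagrand, *Mean Field Models for Spin Glasses*, vol. I. Springer, 2011.

[17] S. B. Korada and N. Macris, "Tight bounds on the capacity of binary input random CDMA systems," *IEEE Trans. Inf. Theory*, 2010.

[18] R. Vershynin, *High-Dimensional Probability*. Cambridge Univ. Press, 2018.

[19] D. Guo, S. Shamai, and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, 2005.

[20] S. Boucheron, O. Bousquet, G. Lugosi, and P. Massart, "Moment inequalities for functions of independent random variables," *Ann. Probab.*, 2005.

[21] A. I. Sakhanenko, "Estimates in an invariance principle," *Trudy Inst. Mat. (Novosibirsk)*, vol. 5, pp. 27–44, 1985.
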